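# When Are Non-Markovian Policies Needed in Undiscounted Sequential Decision Problems?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine all monotone, translation-equivariant recursive criteria under which Markovian policies attain the optimal cost in every finite undiscounted problem whose Bellman equation has a finite solution. Either the criterion is of minimax type, or it is strictly monotone and every event that is negligible as a loss is negligible as a gain. For convex, concave and piecewise affine criteria the second alternative is a local second-order inequality. In particular, memory is useless under the expected, entropic and minimax criteria and under proper mixtures of the expectation with a convex risk measure, but it is needed under nested conditional value-at-risk at every intermediate level.

## 1 Introduction

Recursive decision criteria are popular because they seem to make the past irrelevant. The following small problem shows that this can be wrong.

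From a state $o$ the process moves to $y_1$, $y_2$ or $y_3$, with equal probabilities and with costs $-1,0,0$. From $y_1$ and $y_2$ it moves at no cost to a state $q$, and from $y_3$ to a state $q'$. It returns from $q'$ to $o$ in two steps, which cost $-2$ and $2$. It also returns from $q$ in two steps, but here there is a choice: *waiting* costs $0$ and $0$, while *borrowing* costs $-1$ and $2$. We use nested conditional value-at-risk (CVaR) with tail mass $2/3$, which replaces three equally likely costs by the mean of the two largest. The branch costs of one round, and their values, are as follows.

| rule at $q$ | after three steps | after the whole round |
|---|---|---|
| wait | $(-1,0,-2)\mapsto -1/2$ | $(-1,0,0)\mapsto 0$ |
| borrow | $(-2,-1,-2)\mapsto -3/2$ | $(0,1,0)\mapsto 1/2$ |
| borrow only after $y_1$ | $(-2,0,-2)\mapsto -1$ | $(0,0,0)\mapsto 0$ |

Following Szepesvári [16], let the cost of a policy be the lower limit of its finite-horizon costs. A Markovian policy uses one of the first two rules in each round. If its cost is finite, it borrows only finitely often, so its cost is at least $-1/2$. The third rule has cost $-1$.

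Szepesvári extended the abstract dynamic programming model of Bertsekas [4] to non-Markovian policies. He proved that, under continuity assumptions, they bring no advantage over a finite horizon or when the cost propagation operator is a contraction. His motivation was the range of criteria between the expected and the minimax one, and his definitions do not require contraction. It is therefore natural to ask *for which criteria non-Markovian policies can be better*. We answer this question for finite problems with additive costs and bounded value iteration. The answer (Theorem 2.14) assumes no convexity, smoothness or law invariance, and the costs may have either sign.

For the expected cost, the classical reduction to Markovian policies rests on linearity: one matches marginal distributions [7] and then removes randomization [8]. For nonlinear criteria, the positive results known to us use discounting [16, 13], transience [6], or sign conditions on the costs [4, 12]. The characterizations in [9, 11, 3] concern a different question, namely which static risk measures admit a recursion. All our criteria are recursive, and all have optimal Markovian policies at each fixed horizon. The difficulty is that one policy has to serve infinitely many horizons.

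Several of our tools have precedents. Shapiro [15] showed the role of strict monotonicity in the time consistency of optimal policies. End components of zero weight are used for expected costs in [2]. Lemma 2.7 is a variant of the periodicity theorems for value iteration in [14, 1]. The contiguity condition is modelled on Le Cam's notion for sequences of probability measures [10].

## 2 Results

**Notation.** Inequalities between vectors are componentwise, $\|\cdot\|$ is the maximum norm, $e_i$ is the $i$th unit vector, and $\mathbf 1=(1,\dots,1)$. A *closed class* of a finite directed graph is a strongly connected component that no edge leaves. From every vertex some closed class can be reached.

**Criteria and Decision Problems.**

DEFINITION 2.1 *An* aggregator *is a nondecreasing function $F:\mathbb R^k\to\mathbb R$ with $F(z+s\mathbf 1)=F(z)+s$ for all $s\in\mathbb R$. It is* strict *if it is strictly increasing in each variable. It is* max-plus *if $F(z)=\max_i(z_i+A_i)$ for some constants $A_i$. A* criterion *is a nonempty set $\mathcal F$ of aggregators. It is called strict, max-plus or convex if all its members are.*

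Aggregators are Lipschitz with constant $1$. We delete any variable on which a member of $\mathcal F$ does not depend at all.

DEFINITION 2.2 *An $\mathcal F$-problem is a quadruple $(\mathcal X,\mathcal A,\mathcal Q,\ell)$, where the state set $\mathcal X$ and the action set $\mathcal A$ are finite, $\ell\in\mathbb R^{\mathcal X}$ is the terminal cost, and*
$$(\mathcal Qf)(x,a)=F\big(c_1+f(y_1),\dots,c_k+f(y_k)\big).\tag{1}$$
*The aggregator $F\in\mathcal F$, the costs $c_i\in\mathbb R$ and the* successors *$y_i\in\mathcal X$ depend on $(x,a)$.*

Successors may coincide, so every criterion allows deterministic moves of any cost. By duplicating actions we may also let their number depend on the state. As in [16], policies are deterministic. A history under a policy $\pi$ can thus be written as a sequence of states $\omega=x_0\dots x_n$, each a successor of the previous one under the action chosen by $\pi$. We put $|\omega|=n$. The policy is *Markovian* if $\pi(\omega)$ depends only on $n$ and $x_n$.

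DEFINITION 2.3 *Let $\omega$ end in $x$. Put $V^\pi_t(\omega)=\ell(x)$ if $|\omega|=t$, and*
$$V_t^\pi(\omega)=F\big(c_1+V_t^\pi(\omega y_1),\dots,c_k+V_t^\pi(\omega y_k)\big)$$
*if $|\omega|<t$, where $F,c_i,y_i$ belong to $(x,\pi(\omega))$. The cost of $\pi$ is $v_\pi(x)=\liminf_{t\to\infty} V_t^\pi(x)$. Its infima over all policies and over Markovian policies are $v^{*g}(x)$ and $v^{*m}(x)$.*

This is the evaluation of [16, Definitions 2.14 and 2.16]. Let $(Tf)(x)=\min_a(\mathcal Qf)(x,a)$.

DEFINITION 2.4 *A problem is* solvable *if $Th=h$ for some $h\in\mathbb R^{\mathcal X}$. The criterion $\mathcal F$ is* Markov-sufficient *if $v^{*g}=v^{*m}$ in every solvable $\mathcal F$-problem.*

Solvability is equivalent to boundedness of the sequence $T^t\ell$. One direction holds because $T$ is nonexpansive. For the other, $u=\liminf_t T^t\ell$ satisfies $Tu\le u$, so the bounded sequence $T^tu$ decreases to a fixed point.

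**Contiguity.** For $F\in\mathcal F$ and a point $z$, call $F_z(g)=F(z+g)-F(z)$ a *gate*. It is obtained in (1) by taking $c_i=z_i-F(z)$.

DEFINITION 2.5 *Let $\mathcal G$ be a set of gates. A $\mathcal G$-test is a finite rooted tree in which some leaves are marked and each inner node carries a gate from $\mathcal G$, with one child per variable. We identify the test with the function $\phi(s)$ computed at the root when the marked leaves have value $s$ and the other leaves have value $0$.*

*The criterion $\mathcal F$ is* contiguous *if, for every finite set $\mathcal G$ of its gates, all $\alpha,\beta>0$ and every sequence of $\mathcal G$-tests,*
$$\phi_j(\alpha)\to0\quad\Longrightarrow\quad\phi_j(-\beta)\to0.$$

The marked leaves form an event, and $\phi(\alpha)$ and $\phi(-\beta)$ are the values of a loss and of a gain on that event. Under the expected cost criterion both are proportional to its probability. Theorem 2.16 will give a local way of checking contiguity.

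**Max-Plus Criteria.** The first positive case is an elementary analogue of the matching of marginals in [7].

PROPOSITION 2.6 *If $\mathcal F$ is max-plus, then for every policy $\pi$ and state $x_0$ there is a Markovian policy $\mu$ with $V_t^\mu(x_0)\le V_t^\pi(x_0)$ for all $t$.*

*Proof.* Absorb the constants $A_i$ into the costs. Let $c(y,a,y')$ be the largest cost with which $y'$ occurs as a successor of $(y,a)$. Let $C_n^\pi(y)$ be the largest accumulated cost of a history of $\pi$ of length $n$ from $x_0$ to $y$. Empty maxima are $-\infty$. Then $V_t^\pi(x_0)=\max_y(C_t^\pi(y)+\ell(y))$.

Let $\mu_n(y)$ be the action of $\pi$ at a history attaining $C_n^\pi(y)$, and any action if there is no such history. If $C_n^\mu\le C_n^\pi$, then
$$C_{n+1}^\mu(y')\le\max_y\big(C_n^\pi(y)+c(y,\mu_n(y),y')\big)\le C_{n+1}^\pi(y').$$
The claim follows by induction. □

**Strict Criteria.** Up to and including Theorem 2.10, we fix a strict criterion, a solvable problem, and a solution $h=Th$. Strictness gives a maximum principle:

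(MP) *If $f\le f'$ on the successors of $(x,a)$ and $(\mathcal Qf)(x,a)\ge(\mathcal Qf')(x,a)$, then $f=f'$ on these successors.*

A nonempty set $E$ of state-action pairs is an *end component* if all successors of its pairs are states of $E$ and the resulting graph on these states is strongly connected. It is *neutral* if $(\mathcal Qh)(x,a)=h(x)$ on $E$. For example, choose at each state an action attaining $(Th)(x)$. Every closed class of the resulting graph gives a neutral end component.

Neutral end components that share a state can be merged, so the maximal ones have disjoint state sets. Let $Z$ be their union and $\mathcal X_Z$ its set of states. On functions over $\mathcal X_Z$ define
$$(T_Zf)(x)=\min_{a:(x,a)\in Z}(\mathcal Qf)(x,a).$$
Let $d$ be a common multiple of the periods of the maximal neutral end components. The states of each component split into cyclic classes, and each action of $Z$ leads from one class into the next.

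LEMMA 2.7 *There are functions $\ell_m$ on $\mathcal X_Z$, indexed by $m\in\mathbb Z_d$, such that $\|T_Z^t\ell-\ell_t\|\to0$ and*
$$(\mathcal Q\ell_{m-1})(x,a)=\ell_m(x)\qquad\text{for all }(x,a)\in Z.\tag{2}$$

*Proof.* Since $T_Zh=h$, the sequence $T_Z^t\ell$ is bounded. Fix a cyclic class $C$. By neutrality and monotonicity, $\max_C(T_Z^{jd}\ell-h)$ is nonincreasing in $j$. Denote its limit by $M$.

Let $f$ be a limit point of $T_Z^{jd}\ell$. Choose a multiple $n$ of $d$ such that any two states of $C$ are joined by a walk of length $n$. The function $T_Z^nf$ is also a limit point, so both $f-h$ and $T_Z^nf-h$ have maximum $M$ on $C$. For $0\le i\le n$,
$$T_Z^{n-i}f\le h+M$$
on the $i$th class after $C$. For $i=0$ equality holds at some state. By (MP) and neutrality, equality passes from a state to all its successors under all actions of $Z$. After $n$ steps we obtain $f=h+M$ on $C$.

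Thus $T_Z^{jd}\ell$ converges to a function $\ell_0$ for which $\ell_0-h$ is constant on each cyclic class. On such functions all actions of $Z$ at a state have the same value, and $T_Z$ rotates the constants. The functions $\ell_m=T_Z^m\ell_0$ therefore have the required properties. □

Call a pair $(x,m)\in\mathcal X\times\mathbb Z_d$ a *position*. Here $m$ represents the remaining time modulo $d$. The successors of $(x,m)$ under an action $a$ are the positions $(y_i,m-1)$.

LEMMA 2.8 *The system*
$$w_m\le Tw_{m-1}\ \text{ on }\mathcal X,\qquad w_m\le\ell_m\ \text{ on }\mathcal X_Z\qquad(m\in\mathbb Z_d)\tag{3}$$
*has a largest real solution. This solution satisfies $w_m=Tw_{m-1}$.*

*Proof.* We have $\|\ell_m-h\|\le\|\ell-h\|$, so $w_m=h-\|\ell-h\|$ is a solution. For any solution, let $M$ be the maximum of $w_m(x)-h(x)$ over all positions. By (MP), the set of maximizing positions is closed under actions attaining $Th$. It therefore contains a position with $x\in\mathcal X_Z$, and $M\le\|\ell-h\|$.

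The pointwise supremum $w$ of all solutions is thus finite, and it is a solution by monotonicity. By (2), $(Tw_{m-1})_m$ is also a solution. It dominates $w$, so it equals $w$. □

From now on $w$ is this largest solution.

PROPOSITION 2.9 *For each $r\in\mathbb Z_d$ there is a Markovian policy $\mu$ with $v_\mu\le w_r$.*

*Proof.* Call $a$ *tight* at $(x,m)$ if $(\mathcal Qw_{m-1})(x,a)=w_m(x)$. Let
$$S=\{(x,m):x\in\mathcal X_Z,\ w_m(x)=\ell_m(x)\}.$$
By (2), (3) and (MP), at a position in $S$ every action of $Z$ has all its successors in $S$ and is tight.

Every position has a path of tight actions to $S$. Indeed, the set $U$ of positions without such a path is closed under tight actions and disjoint from $S$. Add a small positive constant to $w$ on $U$. At positions in $U$, the inequalities for tight actions are unchanged, and all other inequalities in (3) had slack. At the remaining positions (3) persists by monotonicity. Maximality of $w$ forces $U=\emptyset$. For each position outside $S$ we can thus fix a tight action $a(x,m)$ with a successor whose shortest tight path to $S$ is shorter.

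For $s\ge1$ define $\mu^{(s)}:\mathcal X\to\mathcal A$ as follows. If $(x,s)\in S$, take an action of $Z$ attaining the minimum in $T_Z(T_Z^{s-1}\ell)(x)$. Otherwise take $a(x,s)$. Put
$$f_0=\ell,\qquad f_s(x)=(\mathcal Qf_{s-1})(x,\mu^{(s)}(x)).$$
Tightness gives $\|f_s-w_s\|\le\|\ell-w_0\|$. For $(x,s)\in S$, induction gives $f_s(x)=(T_Z^s\ell)(x)$. Hence
$$D_m(x)=\limsup_{s\to\infty,\ s\equiv m}\big(f_s(x)-w_m(x)\big)$$
is finite and vanishes on $S$. Outside $S$, monotonicity and continuity give
$$w_m(x)+D_m(x)\le\big(\mathcal Q(w_{m-1}+D_{m-1})\big)(x,a(x,m)).$$
By (MP), a positive maximum of $D$ would propagate along the chosen actions until it reached $S$. Therefore $D\le0$.

Choose $0=t_0<t_1<\cdots$ with $t_j\equiv r$ for $j\ge1$ and $s_j=t_j-t_{j-1}\to\infty$. At a time $n\in[t_{j-1},t_j)$ let $\mu$ use $\mu^{(t_j-n)}$. Its action at state $x$ and time $n$ is always tight at $(x,r-n)$, so
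$$V^\mu_{t_j}\le w_r+\max_x\big(f_{s_j}(x)-w_{s_j}(x)\big).$$
The upper limit of the last term is at most $0$. □

THEOREM 2.10 *If $\mathcal F$ is strict and contiguous, then in every solvable $\mathcal F$-problem*
$$v^{*g}=v^{*m}=\min_{r\in\mathbb Z_d}w_r,$$
*and for each initial state this cost is attained by a Markovian policy.*

*Proof.* Fix a policy $\pi$ and a state $x_0$. Choose horizons $t_j\to\infty$, all congruent to one $r$ modulo $d$, with $V^\pi_{t_j}(x_0)\to v_\pi(x_0)$. By Proposition 2.9 it suffices to derive a contradiction from $v_\pi(x_0)<w_r(x_0)$.

*Step 1: a limit on the tree of histories.* A history $\omega$ from $x_0$ to $x$ has position $(x,m)$, where $m=r-|\omega|$, and *type* $(x,m,a)$, where $a=\pi(\omega)$. Put $g_j(\omega)=V^\pi_{t_j}(\omega)-w_m(x)$. For $|\omega|<t_j$,
$$g_j(\omega)=\Delta_\omega+G_\omega\big(g_j(\omega y_1),\dots,g_j(\omega y_k)\big).\tag{4}$$
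Here $\Delta_\omega=(\mathcal Qw_{m-1})(x,a)-w_m(x)\ge0$, and $G_\omega$ is the gate at the point $(c_i+w_{m-1}(y_i))_i$. Both depend only on the type, so these gates form a finite set $\mathcal G$. Backward induction gives $g_j\ge-\beta$, where $\beta=1+\|\ell-w_0\|$.

After passing to a diagonal subsequence, $\gamma(\omega)=\lim_j\min\{g_j(\omega),0\}$ exists for every $\omega$. From (4),
$$\gamma(\omega)\ge\min\big\{0,\ \Delta_\omega+G_\omega\big((\gamma(\omega y_i))_i\big)\big\}\ge G_\omega\big((\gamma(\omega y_i))_i\big).\tag{5}$$
By our assumption, $\gamma_*=\inf_\omega\gamma(\omega)$ lies in $[-\beta,0)$.

Let $\sigma(s)$ be the minimum of $G(se_i)$ over all $G\in\mathcal G$ and all $i$. This function is nondecreasing, and strictness gives $0<\sigma(s)\le s$ for $s>0$. By (5),
$$\gamma(\omega)-\gamma_*\ge\sigma\big(\gamma(\omega y_i)-\gamma_*\big)\quad\text{for every }i.\tag{6}$$

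*Step 2: the infimum is approached inside $Z$.* Call a type *critical* if the infimum of $\gamma$ over the histories of that type is $\gamma_*$. There are finitely many types. Hence critical types exist, and for some $\delta>0$ every history of noncritical type has $\gamma\ge\gamma_*+\delta$.

Consider histories of one critical type along which $\gamma\to\gamma_*<0$. The first inequality in (5) shows that $\Delta=0$ for this type. By (6), each successor position also carries a critical type. Join each position carrying a critical type to its successors under all its critical types, and let $B$ be a closed class of this graph. Then
$$E=\{(x,a):(x,m,a)\text{ is critical for some }(x,m)\in B\}$$
is an end component.

To see that $E$ is neutral, let $\kappa$ be the minimum of $w_m(x)-h(x)$ on $B$. For a critical type at a minimizing position,
$$h(x)+\kappa=(\mathcal Qw_{m-1})(x,a)\ge(\mathcal Qh)(x,a)+\kappa\ge h(x)+\kappa.$$
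So $(\mathcal Qh)(x,a)=h(x)$, and by (MP) the successor positions are again minimizing. It follows that all positions in $B$ are minimizing. Thus $E$ is neutral and $E\subseteq Z$.

*Step 3: leaving $Z$ brings a negligible gain.* Let $\varepsilon=-\gamma_*/4$. By Lemma 2.7 and (3), there is an $L$ with $T_Z^L\ell\ge w_L-\varepsilon$ on $\mathcal X_Z$. Put $\alpha=\sigma^L(\delta)$, the $L$-fold iterate. By (6), if $\gamma(\omega)<\gamma_*+\alpha$, then $\omega$ and all its continuations by at most $L$ steps have critical type.

By contiguity there is an $\eta\in(0,\varepsilon)$ such that every $\mathcal G$-test with $\phi(\alpha)<\eta$ has $\phi(-\beta)>-\varepsilon$. Choose a history $\omega_0$ with position in $B$ and $\gamma(\omega_0)<\gamma_*+\eta$.

For large $j$, follow each continuation of $\omega_0$ until either $\gamma\ge\gamma_*+\alpha$ or the length reaches $t_j-L$. Mark the leaves at which $\gamma\ge\gamma_*+\alpha$. With the gates $G_\omega$, this tree is a test $\phi_j$. Iterating (5) gives $\gamma(\omega_0)\ge\gamma_*+\phi_j(\alpha)$. Therefore $\phi_j(\alpha)<\eta$, and so $\phi_j(-\beta)>-\varepsilon$.

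On the way to an unmarked leaf $\omega$, and during the $L$ steps after it, all types are critical. The positions thus stay in $B$ and the actions belong to $Z$. If $\omega$ ends in $x$, this gives $V^\pi_{t_j}(\omega)\ge(T_Z^L\ell)(x)$, so $g_j(\omega)\ge-\varepsilon$. At marked leaves $g_j\ge-\beta$. Iterating (4), we obtain
$$g_j(\omega_0)\ge-\varepsilon+\phi_j(-\beta)>-2\varepsilon.$$
Hence $\gamma(\omega_0)\ge-2\varepsilon$. This contradicts $\gamma(\omega_0)<\gamma_*+\varepsilon=-3\varepsilon$. □

**Problems in Which Memory Helps.** We show that there are no other positive cases.

PROPOSITION 2.11 *Every Markov-sufficient criterion is contiguous.*

*Proof.* Suppose that contiguity fails. After passing to a subsequence, there are $\varepsilon>0$ and tests over a finite set $\mathcal G$ such that
$$\phi_j(-\beta)\le-\varepsilon,\qquad\sum_j\phi_j(\alpha)\le\varepsilon/2.$$
We construct a problem with $\ell=0$ that returns to a state $o$ every two steps. The actions at $o$ are these:

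1. For each $G\in\mathcal G$, an action with gate $G$ and distinct successors, each of which returns to $o$ at no cost.
2. *Wait*: two deterministic moves of cost $0$.
3. *Borrow*: two deterministic moves of costs $-\beta$ and $\alpha+\beta$.

The Bellman equation is solved by $h=\alpha+\beta$ at the intermediate state of borrowing and $h=0$ elsewhere. A Markovian policy started at $o$ has cost $\alpha$ times the number, possibly infinite, of rounds in which it borrows. So $v^{*m}(o)=0$.

A non-Markovian policy can run through the trees $\phi_1,\phi_2,\dots$ in turn, using one round per level. It waits on short branches, so that all branches of a tree take the same time. After each tree it borrows if the leaf was marked and waits otherwise. At the horizon in the middle of this additional round after the $J$th tree, translation equivariance gives the cost
$$\sum_{j<J}\phi_j(\alpha)+\phi_J(-\beta)\le-\varepsilon/2.$$
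Hence $v^{*g}(o)<0$. □

A *term* is a function built from variables by applying members of $\mathcal F$ and adding constants. Variables may be repeated. Every term is an aggregator. It can be evaluated by a tree of states with one action each, and we can place all leaves at the same depth by inserting deterministic moves. A term is *sensitive* to a variable at a point if every change of that variable alone changes its value.

LEMMA 2.12 *Let $\mathcal F$ be contiguous and not max-plus. For every $N>0$ there is a term $K(u_1,u_2)$ that is sensitive to both variables wherever $|u_1-u_2|<N$.*

*Proof.* Fix $F\in\mathcal F$, $z$ and $i$, and put $\psi(s)=F(z+se_i)$. Suppose that $\psi(s_1)=\psi(s_2)$ with $s_1<s_2$. The test consisting of the gate at $z+s_1e_i$, with leaf $i$ marked, has $\phi(s_2-s_1)=0$. Contiguity, applied to a constant sequence, shows that $\psi$ is constant on $(-\infty,s_2]$. The same argument with all other leaves marked applies to $\psi(s)-s=F(z-s(\mathbf 1-e_i))$. There are therefore $s_-,s_+\in[-\infty,\infty]$ such that:

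- $\psi$ is constant to the left of $s_-$ and strictly increasing to its right;
- $\psi(s)-s$ is strictly decreasing to the left of $s_+$ and constant to its right.

The two functions cannot be constant on a common interval, so $s_-\le s_+$.

Suppose that $s_-=s_+$ for all $z$ and $i$. As a function of $z_i$, $F$ then has the form $\max\{z_i+A_i,B_i\}$, where $A_i,B_i\in[-\infty,\infty)$ and
$$A_i=\lim_{z_i\to\infty}\big(F(z)-z_i\big).\tag{7}$$
This limit is nondecreasing in the other coordinates and invariant under their common translation, so it is a constant. Thus $F(z)\ge\max_i(z_i+A_i)$. If the inequality were strict, we could raise the coordinates one after another by the same small amount without changing $F$. This would contradict translation equivariance. So $F$ is max-plus, the $A_i$ being finite because $F$ depends on every variable.

Consequently $s_-<s_+$ for some $F,z,i$. After moving $z_i$, we may assume that $s_-\le-3c$ and $s_+\ge3c$ for some $c>0$. Define
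$$K_0(u_1,u_2)=F\big(z+u_1e_i+u_2(\mathbf 1-e_i)\big)=u_2+\psi(u_1-u_2),$$
$$K_{n+1}(u_1,u_2)=K_0\big(K_n(u_1+c,u_2),\,K_n(u_1-c,u_2)\big).$$
We claim that $K_n$ is sensitive to $u_1$ when $u_1-u_2>-(n+3)c$, and to $u_2$ when $u_1-u_2<(n+3)c$. This holds for $n=0$.

In the induction step the two inner values differ by at most $2c$, so the outer $K_0$ is sensitive to both. A change of one variable moves both inner values weakly in the same direction. In the claimed ranges, a change of $u_1$ moves the first strictly, and a change of $u_2$ moves the second strictly. This proves the claim, and we take $n$ large. □

In the remaining case the better policy can be chosen with convergent costs. Its advantage then does not depend on the use of the lower limit.

THEOREM 2.13 *Let $\mathcal F$ be contiguous but neither strict nor max-plus. There are a solvable $\mathcal F$-problem, a state $x_0$, and a policy $\pi$ depending only on the current and the previous state, such that*
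$$V_t^\pi(x_0)=0\ \text{ for all large }t,\qquad v^{*m}(x_0)>0.$$

*Proof.* Some $F\in\mathcal F$ fails to be strictly increasing in one of its variables, say the first. It does depend on that variable. By translation, there are $\alpha,\beta>0$ and vectors $z,z'$ with
$$F(\alpha,z)=F(0,z),\qquad F(-\beta,z')<F(0,z').$$
Take $K$ from Lemma 2.12 with $N>\max\{|F(0,z)|,|F(0,z')|\}$, normalized by $K(0,0)=0$. Let $H(u_1,u_2,\zeta)$ be the term $K(F(u_1,\zeta),u_2)-K(F(0,z),0)$. Then
$$H(\alpha,0,z)=H(0,0,z)=0<H(\alpha,\alpha,z),\qquad\delta:=H(0,0,z')-H(-\beta,0,z')>0.\tag{8}$$

Realize $H$ by a tree of distinct states with root $o$ and all leaves at depth $R-3$. Leaves carrying $u_1$ or $u_2$ move at no cost to one state $q$. Leaves carrying $\zeta_i$ move at no cost to a state $q_i$, which returns to $o$ in two moves of costs $z_i'$ and $z_i-z_i'$. At $q$ one chooses between two ways of returning to $o$ in two moves: *waiting* costs $0$ and $0$, and *borrowing* costs $-\beta$ and $\alpha+\beta$.

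The states form layers $0,\dots,R-1$, which are visited cyclically. Backward induction through one round, starting from $h(o)=0$, returns $H(0,0,z)=0$ at the root. So the problem is solvable.

Let $\pi$ borrow exactly when the previous state was a leaf carrying $u_1$. By (8), each complete round costs $0$. Let $\rho_i$ be the cost of the first $i$ steps of a round under $\pi$, with zero terminal cost. For $i\le R-2$ this cost is the same under all policies, and $\rho_{R-1}=H(-\beta,0,z')$. Set $\ell=-\rho_i$ on layer $i$. Then $V_t^\pi(o)=0$ for all $t$.

A Markovian policy $\mu$ pays $H(\alpha,\alpha,z)>0$ for each complete round in which it borrows, and $0$ for each other complete round. If it borrows infinitely often, then $V_t^\mu(o)\to\infty$. Otherwise it eventually always waits. In both cases, for all large $t$,
$$V_t^\mu(o)\ge0,\qquad\text{and}\qquad V_t^\mu(o)\ge\delta\ \text{ if }t\equiv-1\pmod R.\tag{9}$$

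Finally, add a tree with root $x_0$ that evaluates
$$J(g_1,\dots,g_R)=K\big(g_1,K(g_2,\dots,K(g_{R-1},g_R)\dots)\big).$$
Let its leaves lie at a common depth, and let those carrying $g_i$ reach $o$ after $i$ moves of cost $0$. Put $\ell=0$ on the new states. The new part is acyclic, so the problem remains solvable. Since $J(0)=0$, we have $V_t^\pi(x_0)=0$ for large $t$.

Time shifts of a Markovian policy are Markovian, so (9) applies after each of the $R$ delays. At every large horizon one of the delays leaves a remaining time congruent to $-1$. Hence $v_\mu(x_0)\ge\min_iJ(\delta e_i)$ for every Markovian $\mu$. This bound is positive because $K$ is sensitive to both variables at $(0,0)$. □

**The Characterization.**

THEOREM 2.14 *A criterion is Markov-sufficient if and only if it is max-plus, or it is strict and contiguous.*

*Proof.* Sufficiency follows from Proposition 2.6 and Theorem 2.10. Conversely, a Markov-sufficient criterion is contiguous by Proposition 2.11. It is then strict or max-plus by Theorem 2.13. □

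For the usual criteria the second alternative can be checked one aggregator at a time.

DEFINITION 2.15 *An aggregator $F$ is* regular *if for every $z$ there are a vector $p$ with positive entries and a constant $C$ such that*
$$F(z+g)\ge F(z)+p\cdot g-C\|g\|^2\quad\text{for all small }g.\tag{10}$$

THEOREM 2.16

*(i) A criterion with regular members is strict and contiguous.*

*(ii) Every convex criterion is contiguous, and every strict convex aggregator is regular.*

*(iii) In a contiguous criterion, every piecewise affine member is convex and every strict concave member is regular.*

*Proof.* (i) Taking $g=se_i$ in (10) gives strictness. Taking $g=\pm s\mathbf 1$ gives $\sum_ip_i=1$. We show that, for all sufficiently large $\theta$,
$$F_z(g)\ge R_\theta(g):=-\frac1\theta\log\sum_ip_ie^{-\theta g_i}\qquad\text{for all }g.\tag{11}$$
By translation we may assume $p\cdot g=0$. Then $R_\theta(g)=-\frac\theta2\sum_ip_ig_i^2+O(\|g\|^3)$. Choose $\theta_0>0$ with $\theta_0\min_ip_i>2C$. There is a $\delta>0$ such that (11) holds for $\theta_0$ whenever $\max g-\min g\le\delta$. Since $R_\theta$ is nonincreasing in $\theta$, it holds for these $g$ and all $\theta\ge\theta_0$. For all other $g$,
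$$F_z(g)\ge\min g+\min_iF_z(\delta e_i),\qquad R_\theta(g)\le\min g-\theta^{-1}\log\min_ip_i.$$
By strictness, (11) follows for large $\theta$.

For a finite set of gates choose a common $\theta$. In a test, let $P$ be the probability of reaching a marked leaf when each gate selects a child according to its vector $p$. Iterating (11) gives
$$e^{-\theta\phi(s)}\le1-P+Pe^{-\theta s}.$$
Thus $\phi_j(\alpha)\to0$ forces $P_j\to0$. Since $\phi_j(-\beta)\le0$, this forces $\phi_j(-\beta)\to0$.

(ii) A test with convex gates is a convex function with $\phi(0)=0$. Hence $0\ge\phi(-\beta)\ge-(\beta/\alpha)\phi(\alpha)$. If $F$ is strict and convex, a subgradient $p$ at $z$ has $p_i\ge F(z)-F(z-e_i)>0$. So (10) holds with $C=0$.

(iii) We use a frequency test. Suppose that a gate $G$ satisfies
$$G(g)\le p\cdot g,\qquad G(g)\le q\cdot g+\kappa\qquad(\|g\|\le\beta),$$
where $p,q$ are probability vectors with $\delta=\|p-q\|_1>0$. Let $I=\{i:q_i>p_i\}$, so that $q(I)-p(I)=\delta/2$. Take the full tree of depth $n$ with gate $G$. Mark a leaf if the frequency of $I$ along its branch exceeds $(p(I)+q(I))/2$. When the leaf values lie in $[-\beta,\beta]$, so do all values in the tree. Iterating the two bounds and applying Chebyshev's inequality gives
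$$\phi(\beta)\le\frac{4\beta}{n\delta^2},\qquad\phi(-\beta)\le-\beta+\frac{4\beta}{n\delta^2}+n\kappa.\tag{12}$$

Let $F$ be piecewise affine and not convex. Take a hyperplane arrangement on whose cells $F$ is affine. Convexity fails along some segment that crosses the hyperplanes transversally and one at a time, so the slope decreases at some crossing point $z$. For small $g$ we then have $F_z(g)=\min\{p\cdot g,q\cdot g\}$ with $p\ne q$. These gradients are probability vectors because $F$ is an aggregator. With $\kappa=0$, small $\beta$ and $n\to\infty$, (12) contradicts contiguity.

Now let $F$ be strict and concave, and suppose that regularity fails at $z$. Put $G=F_z$. Its supergradients are probability vectors, and a supergradient $p$ at $0$ has $p_i\ge G(e_i)>0$. Since (10) fails, there are $g^j\ne0$ with
$$p\cdot g^j-G(g^j)=\lambda_j\|g^j\|^2,\qquad 0<\lambda_j\to\infty.$$
Let $q^j$ be a supergradient at $g^j$, and put $\kappa_j=G(g^j)-q^j\cdot g^j$ and $\delta_j=\|p-q^j\|_1$. Then $G(g)\le q^j\cdot g+\kappa_j$ for all $g$, so $\kappa_j\ge0$. Moreover,
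$$\kappa_j+\lambda_j\|g^j\|^2=(p-q^j)\cdot g^j\le\delta_j\|g^j\|.$$
It follows that $0<\|g^j\|\le\delta_j/\lambda_j$ and $\kappa_j\le\delta_j^2/\lambda_j$. For $n_j=\lceil\sqrt{\lambda_j}/\delta_j^2\rceil$ we get $n_j\delta_j^2\to\infty$ and $n_j\kappa_j\to0$. Again (12) contradicts contiguity. □

COROLLARY 2.17 *Suppose that each member of $\mathcal F$ is convex, concave or piecewise affine. Then $\mathcal F$ is Markov-sufficient if and only if all its members are max-plus or all are regular. A convex criterion is Markov-sufficient if and only if it is max-plus or strict, and otherwise the conclusion of Theorem 2.13 holds.*

*Proof.* Combine Theorems 2.13, 2.14 and 2.16. □

EXAMPLE 2.18 *Nested risk measures.* A risk measure defines a criterion through its values on all finite lotteries with positive probabilities.

- The expectation $E$ and the entropic measures $\theta^{-1}\log Ee^{\theta(\cdot)}$, with $\theta$ of either sign, are smooth with positive gradient. They are therefore Markov-sufficient.
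- The mixture $\lambda E+(1-\lambda)\rho$ is Markov-sufficient for every convex risk measure $\rho$ and $0<\lambda\le1$, because it is strict and convex.
- CVaR with tail mass $\tau\in(0,1)$ is not Markov-sufficient. For two outcomes with $0<p_2<\min\{\tau,1-\tau\}$ it equals $z_1+(p_2/\tau)(z_2-z_1)^+$, which is neither strict nor max-plus. Both ends of this scale, the minimax criterion and the expectation, are Markov-sufficient.
- The optimistic criterion $\lambda E+(1-\lambda)\min$ is piecewise affine and not convex for $0\le\lambda<1$. It is not Markov-sufficient, although it is strict when $\lambda>0$.

EXAMPLE 2.19 *Robust problems.* Let the members of $\mathcal F$ be $F(z)=\max_{p\in\mathcal P}p\cdot z$, for compact convex sets $\mathcal P$ of probability vectors. Definition 2.3 then takes the worst case separately at each horizon. Such an $F$ is strict exactly when all elements of $\mathcal P$ have the same support, and max-plus exactly when $\mathcal P$ is a whole face of the simplex. The criterion is Markov-sufficient exactly when all its sets are of the first kind or all are of the second.

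EXAMPLE 2.20 *The exponent in (10).* For $b>1$ consider the single aggregator
$$F(z_1,z_2)=\frac{z_1+z_2}{2}-\frac14\big(1+|z_1-z_2|^b\big)^{1/b}.$$
It is strict, concave and continuously differentiable, and it is smooth off the diagonal. Near the diagonal it lies below its tangent plane by a quantity of order $|z_1-z_2|^b$. It is thus Markov-sufficient if and only if $b\ge2$.

**Final Remarks.** We have not used the Fundamental Equation of [16, Theorem 2.19]. Its proof interchanges $\mathcal Q$ with a lower limit, which can fail without contraction. For example, let a fair coin lead into one of the two states of a cost-free cycle with terminal costs $0$ and $1$. Under the expected cost criterion both cycle states have cost $0$, while the initial state has cost $1/2$. Examples of this kind are known from [5]. Theorem 2.10 supplies a replacement for the Bellman equation: $v^{*g}$ is the lower envelope of a periodic orbit of $T$. If all maximal neutral end components are aperiodic, we may take $d=1$. Then $Tv^{*g}=v^{*g}$, and one Markovian policy is optimal at all states.

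If the lower limit in Definition 2.3 is replaced by the upper limit, exactly the max-plus criteria remain Markov-sufficient. Sufficiency is again Proposition 2.6. For necessity, fix $F$, $z$ and $\beta>0$. Let the initial state have aggregator $F$, costs $z_i$ and distinct successors $y_1,\dots,y_k$, all leading to a state $q$. Action $i$ at $q$ enters the $i$th state of a cycle of length $k$. All moves after the first cost $0$. The terminal cost is $0$ at one state of the cycle and $-\beta$ at the others. This problem is solvable, and every Markovian policy has upper limit $F(z)$. Choosing $i$ after $y_i$ gives the upper limit
$$\max_iF\big(z-\beta(\mathbf 1-e_i)\big)\le F(z).$$
Markov-sufficiency forces equality. Letting $\beta\to\infty$ yields $F(z)=\max_i(z_i+A_i)$, with the constants of (7).

Theorem 2.10 uses both solvability and translation equivariance. We make no corresponding claim for problems with unbounded value iteration, or for operators that do not commute with constants, such as the undiscounted $L^p$ operators suggested by [16, Example 2.7].
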